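\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sd}{\mathcal{S}_{d,B}}

\title{Why Does Quantization Limit Dense Top-$k$ Retrieval?\\
A Proof by Two Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short combinatorial proof of the impossibility theorems of Okajima and
Yoshida for quantized top-$k$ retrieval. They showed that retrieving every
$k$-subset of $N$ documents with $d$ coordinates of $B$ bits each forces
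$Bd=\Omega(k\ln(N/k))$. For a uniform quantizer in the unit ball, they also
obtained a floor on $B$, a floor on $d$, and a ceiling on $d$. We use two
injections: a $k$-subset is determined by its query vector, and a quantized
vector in the unit ball is determined by a $d$-subset of
$\{1,\dots,2\cdot4^B\}$. The first gives the bound on $Bd$. Together they give
$\binom Nk\le\binom{2\cdot4^B}{d}$, from which the other three bounds follow by
the binomial theorem, with no loss in any constant.
\end{abstract}

\section{Introduction}

A dense retriever stores $N$ documents as vectors in $\R^d$ and answers a query
with the $k$ documents of largest inner product. One measure of its expressive
power is whether every $k$-subset of the corpus is the answer to some query.
With real coordinates, about $2k$ dimensions are enough for a corpus of any size
\citep{alon1985,wang2026}.

\citet{okajima2026} showed that the corpus size matters once each coordinate has
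only $B$ bits. Their first theorem bounds $Bd$ from below for an arbitrary
alphabet. Their second gives three regimes in which a norm-bounded uniform
quantizer must fail. The proof has three stages. A first-moment count over all
document and query configurations is bounded with the AM--GM inequality. The
number of quantized vectors is then estimated with a Gaussian integral. Finally,
the resulting transcendental inequality is solved with the two real branches of
the Lambert $W$ function, one of which needs a separate estimate.

\paragraph{Contributions}
We prove both theorems in full without these tools. The statements are due to
Okajima and Yoshida; what we offer is a shorter route to them.

\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item We replace the first-moment count by the pigeonhole principle
(Proposition~\ref{prop:queries}). The bound on $Bd$ then takes one line
(Theorem~\ref{thm:generic}).
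\item We encode each uniformly quantized vector in the unit ball as a subset
(Proposition~\ref{prop:grid}), which gives the necessary condition
\begin{equation}\label{eq:main}
  \binom Nk\;\le\;\binom nd,\qquad n=2\cdot4^B .
\end{equation}
The three regimes of Theorem~\ref{thm:uniform} are three ways for an entry of
Pascal's triangle to be too small: its whole row is too small, it lies too near
the start of the row, or it lies beyond the end.
\end{enumerate}

\section{Related Work}

\paragraph{Dimension, margin and precision.}
The closest work is \citet{okajima2026}, which contains the only earlier proof
of the two theorems that we know. The fact that one query retrieves at most one
$k$-subset already appears there, as a step inside the first-moment calculation.
Counting the queries directly is the idea of \citet[Theorem~1]{weller2026}, who
show that a score margin keeps the queries far apart and then apply a packing
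bound. Proposition~\ref{prop:queries} is their first step with the margin
removed. \citet{bangachev2026} sharpen the packing bound and also show that
embeddings with a large margin tolerate quantization.

\paragraph{Lattice points in a ball.}
The Gaussian estimate of Okajima and Yoshida is of the kind studied by
\citet{mazo1990}. A cruder and equally standard approach passes from the
$\ell_2$ norm to the $\ell_1$ norm and counts by stars and bars;
\citet[Section~1.1]{dai2026} describe both. Proposition~\ref{prop:grid} adapts
the second approach to odd coordinates, using the classical encoding of a
composition by its partial sums \citep[Section~1.2]{stanley2012}. We then bound
the binomial coefficient by the usual Chernoff-type argument. None of these
devices is new. Our observation is that they suffice for all three regimes,
constants included.

\section{Problem Setup}

We keep the model and notation of \citet{okajima2026}. Let $B,d,k,N$ be positive
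integers with $k<N$, and write $[N]=\{1,\dots,N\}$ and $M=\binom Nk$. Excluding
$k=N$ loses nothing, since in that case the hypothesis of
Theorem~\ref{thm:generic} reads $d<0$ and the threshold of
Theorem~\ref{thm:uniform} is undefined.

\begin{definition}[Existence indicator]
Given a finite alphabet $\X\subseteq\R^d$, set $\I=1$ if there are documents
$u_1,\dots,u_N\in\X$ and, for each $k$-subset $S\subseteq[N]$, a query
$v_S\in\X$ with
\[
  u_i\cdot v_S>u_j\cdot v_S\qquad\text{for all } i\in S,\ j\notin S.
\]
Otherwise set $\I=0$.
\end{definition}

We use the textbook bounds $(N/k)^k\le M\le(eN/k)^k$ in the form
\begin{equation}\label{eq:M}
  k(\ln N-\ln k)\;\le\;\ln M\;\le\;k\ln N+k-k\ln k .
\end{equation}
The proofs, which rely on none of the cited works, are collected in
Appendix~\ref{app:proofs}.

\section{A Pigeonhole Bound for Finite Alphabets}

Different answers need different queries. This is the first injection.

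\begin{proposition}[Subsets to vectors]\label{prop:queries}
If $\I=1$, then $M\le|\X|$.
\end{proposition}

Applying it to an alphabet of $Bd$-bit vectors gives the first theorem.

\begin{theorem}[Okajima and Yoshida, Theorem 1]\label{thm:generic}
If $|\X|=2^{Bd}$, then $\I=0$ whenever
\begin{equation}\label{eq:generic}
  d<\Bigl(1-\frac2N\Bigr)\frac{k(\ln N-\ln k)}{B\ln2}.
\end{equation}
\end{theorem}

\section{Uniformly Quantized Embeddings}

The second theorem concerns the $B$-bit mid-point quantizer on $[-1,1]$, with
the stored vectors confined to the unit ball.

\begin{definition}
Let $\Lambda_B$ consist of the $2^B$ odd multiples of $2^{-B}$ in $[-1,1]$, and
let
\[
  \Sd=\{x\in\Lambda_B^d:\ \|x\|_2\le1\}.
\]
\end{definition}

The coordinates of such a vector can be recorded as the gaps between $d$ marks
on a ruler, and the norm bound limits the length of the ruler. This is the
second injection. As usual, $\binom nd=0$ for $d>n$.

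\begin{proposition}[Vectors to subsets]\label{prop:grid}
With $n=2\cdot4^B$, we have $|\Sd|\le\binom nd$.
\end{proposition}

The two propositions give \eqref{eq:main}, which is all that the next proof
needs to know about retrieval or quantization.

\begin{theorem}[Okajima and Yoshida, Theorem 2]\label{thm:uniform}
Take $\X=\Sd$, and let $B^*$ be given by
\begin{equation}\label{eq:Bstar}
  B^*\ln4=\ln\ln M-\ln\pi+\ln\frac M{N+M}.
\end{equation}
Then $\I=0$ in each of the following regimes.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt]
\item \emph{(Too few bits)} $B\le B^*$.
\item \emph{(Too few dimensions)} $B=(1+\delta)B^*$ with $\delta>0$, and
\begin{equation}\label{eq:low}
  d<\frac{2k}{e}\Bigl(1-\frac2N\Bigr)\frac{\ln N-\ln k}{1+\delta B^*\ln4}.
\end{equation}
\item \emph{(Too many dimensions)} $B=(1+\delta)B^*$ with $\delta\ge0$, and
\begin{equation}\label{eq:high}
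  d>2e\,[k\ln N+k-k\ln k]^{1+\delta}.
\end{equation}
\end{enumerate}
\end{theorem}

The original statements also assume $k\ge2$ and, in Theorem~\ref{thm:uniform},
$N\ge7$. Our proofs need neither assumption. They also show that the factor
$1-2/N$ can be deleted from \eqref{eq:generic} and \eqref{eq:low}, and the
factor $e$ from \eqref{eq:high}.

\section{Relation to prior work}

\paragraph{Comparison with the original proof.}
The first-moment bound of \citet{okajima2026} is $\I\le|\X|^N(|\X|/M)^M$. It
follows from Proposition~\ref{prop:queries}, since its right side is at least
$1$ when $M\le|\X|$. Averaging over configurations therefore excludes no case
that the pigeonhole principle allows.

Their Gaussian estimate is $|\Sd|\le(2\pi e\,4^B/d)^{d/2}$. It is sharper than
Proposition~\ref{prop:grid} when $d$ is much smaller than $4^B$, but
Theorem~\ref{thm:uniform} does not need the extra accuracy. Its logarithm
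contains $d\ln d$, which is what brings in the Lambert function. In our proof of
regime (ii), the binomial theorem gives an inequality that is linear in $d$.
Regimes (i) and (iii) use only that $\binom nd$ is at most $2^n$ and vanishes
for $d>n$.

\paragraph{Practical implications.}
The proof counts only queries, so both theorems hold even if the documents are
stored at infinite precision. It also explains the ceiling on $d$. The mid-point
grid has no zero level, so each coordinate contributes at least $4^{-B}$ to the
squared norm, and $\Sd$ is empty once $d>4^B$. Regime (iii) lies entirely in
this range. It is thus a feature of this particular model, and says nothing
about quantizers that have a zero level or that rescale their range.

\section{Numerical Illustration}

Condition \eqref{eq:main} can be evaluated by hand. For $B=4$ we have $n=512$,
so $\I=1$ requires $(N/k)^k<2^{512}$, that is, $N<k\,2^{512/k}$.
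Table~\ref{tab:cutoffs} compares this with the cutoffs that
\citet{okajima2026} report for regime (i).

\begin{table}[ht]
\centering
\begin{tabular}{rcc}
\toprule
$k$ & From $B\le B^*$ & From \eqref{eq:main}\\
\midrule
$64$  & $\approx7\cdot10^6$   & $16{,}384$\\
$128$ & $\approx2.5\cdot10^4$ & $2{,}048$\\
\bottomrule
\end{tabular}
\caption{Corpus sizes from which $\I=0$ in every dimension, for
$\X=\mathcal S_{d,4}$.}
\label{tab:cutoffs}
\end{table}

\section{Limitations and Future Work}

Like the original theorems, \eqref{eq:main} is only a necessary condition. We
construct no embeddings and do not claim that the constants are optimal.

The argument needs a finite set of queries. A system that scores real-valued
queries against quantized documents falls outside the model, and a bound for it
would have to use the geometry of the documents.

\section{Conclusion}

Both impossibility theorems of Okajima and Yoshida express a shortage of query
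vectors. There are $\binom Nk$ answers to produce, while a $B$-bit code offers
$2^{Bd}$ queries and the uniform quantizer in the unit ball offers at most
$\binom{2\cdot4^B}{d}$. Comparing these numbers yields every stated bound.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:queries}}
The set $S$ consists of the $k$ highest-scoring documents under $v_S$, with no
tie across its boundary. Hence $v_S$ determines $S$, and the $M$ queries are
distinct elements of $\X$. \qed

\subsection*{Proof of Theorem~\ref{thm:generic}}
If $\I=1$, then \eqref{eq:M} and Proposition~\ref{prop:queries} give
$k(\ln N-\ln k)\le\ln M\le Bd\ln2$, contradicting \eqref{eq:generic}. \qed

\subsection*{Proof of Proposition~\ref{prop:grid}}
Give the odd integers $1,-1,3,-3,\dots$ the labels $1,2,3,4,\dots$ in this
order. The label of $q$ is at most $|q|+1\le2q^2$. For $x\in\Sd$, let $r_i$ be
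the label of the odd integer $2^Bx_i$. Then
\[
  1\le r_1<r_1+r_2<\dots<r_1+\dots+r_d\le2\cdot4^B\|x\|_2^2\le n .
\]
These partial sums form a $d$-subset of $[n]$. The subset determines
$r_1,\dots,r_d$ by successive differences, and so it determines $x$. \qed

\subsection*{Proof of Theorem~\ref{thm:uniform}}
Suppose $\I=1$, and let $n=2\cdot4^B$. The two propositions give
$M\le\binom nd$. Since $\pi>3$, equation \eqref{eq:Bstar} gives
$4^{B^*}<\frac13\ln M$.

\smallskip\noindent\emph{Regime (i).}
Here $n\le2\cdot4^{B^*}<\ln M$, so $\binom nd\le2^n<M$, a contradiction.

\smallskip\noindent\emph{Regime (ii).}
Put $t=4^{B^*-B}/e$, so that $\ln(1/t)=1+\delta B^*\ln4>0$. Since $e>8/3$, we
have $\frac2e<\frac34$, and hence $nt=\frac2e\,4^{B^*}<\frac14\ln M$. By the
binomial theorem,
\[
  Mt^d\;\le\;\binom nd t^d\;\le\;(1+t)^n\;\le\;e^{nt}\;<\;M^{1/4}.
\]
Taking logarithms and using \eqref{eq:M},
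\[
  d\,(1+\delta B^*\ln4)\;>\;\tfrac34\ln M\;>\;\tfrac2e\,k(\ln N-\ln k),
\]
contradicting \eqref{eq:low}.

\smallskip\noindent\emph{Regime (iii).}
Since $\binom nd\ne0$, we have $d\le n$. By \eqref{eq:M},
\[
  d\;\le\;2\,(4^{B^*})^{1+\delta}\;\le\;2(\ln M)^{1+\delta}
  \;\le\;2\,[k\ln N+k-k\ln k]^{1+\delta},
\]
contradicting \eqref{eq:high}. \qed

\end{document}
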